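\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\sfS}{\mathsf{S}}
\newcommand{\sfA}{\mathsf{A}}
\newcommand{\sfH}{\mathsf{H}}
\newcommand{\sfR}{\mathsf{R}}
\newcommand{\sfP}{\mathsf{P}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}

\title{Selecting Prototypes at an Accelerated Rate\\ using Stochastic Greedy Quadrature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

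\begin{abstract}
Sequential Bayesian Quadrature (SBQ) explains the predictions of a model by a few training examples. Khanna, Kim, Ghosh and Koyejo showed that it comes within relative error $\epsilon$ of the best $r$ examples after $\frac Mm r\log\frac1\epsilon$ selections, where $m$ and $M$ are sparse eigenvalues of the kernel matrix. Each selection scans all $t$ training points. We analyze the same greedy rule when each selection scans only $s$ random points. For a normalized kernel and every $s$, we prove that
\[
\frac{4r}{m}+O\Big(\frac ts\,\Lambda\Big)\ \text{selections suffice},\qquad \Lambda=\min\Big\{r,\ \frac{1}{\sqrt m}\log\frac1\epsilon\Big\}.
\]
Thus stochastic greedy selection has the square-root dependence on conditioning of an accelerated method, although it uses no momentum. It finds $O(r/m)$ prototypes with the work of $O(\Lambda)$ passes over the data, whereas earlier guarantees for stochastic greedy selection and for hard thresholding need order $\frac1m\log\frac1\epsilon$ passes or more. We also prove that both quantities are optimal up to constants for kernel algorithms that hold a limited number of training points at a time. The upper bound extends to sparse convex optimization.
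\end{abstract}

\section{Introduction}

A short list of training examples is often the most readable account of why a model behaves as it does. Khanna et al.~\cite{Khanna2019} produce such a list by embedding the data with a Fisher kernel and approximating the test distribution with Sequential Bayesian Quadrature (SBQ). The method has two costs: the number of prototypes that a person must read, and the number of times the algorithm must examine a training point.

Their main theorem bounds both. To close all but an $\epsilon$ fraction of the gap to the best $r$ prototypes, it suffices to make $\lambda r\log\frac1\epsilon$ selections, with one pass over the training set for each. Here $\lambda$ is the ratio of a largest to a smallest sparse eigenvalue of the kernel matrix. For large datasets they suggest scoring only a random sample of candidates at each step. The weak submodularity analysis of this variant removes the factor $r$ from the number of passes, but the dependence on conditioning remains linear.

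We show that the correct dependence is a square root, for the unchanged algorithm. The usual analysis credits a selection only with the immediate decrease in cost. Selecting a point of the optimal set has a second benefit, which is that this point never has to be found again. A potential function that records both benefits decays at the accelerated rate.

Let $m\ge1/\lambda$ be the smallest sparse eigenvalue of the normalized kernel matrix. Our contributions are the following.
\begin{itemize}
\item We prove a convergence theorem for SBQ with any number $s$ of sampled candidates per step (Theorem~\ref{thm:main}). It contains the bound of~\cite{Khanna2019} at $s=t$. For general $s$ it reduces the known number of selections, $O\big((\frac rm+\frac{t}{sm})\log\frac1\epsilon\big)$, to $\frac{4r}m+O\big(\frac{t}{s\sqrt m}\log\frac1\epsilon\big)$.
\item We deduce that $\lceil 5r/m\rceil$ prototypes can be found in $O(\min\{r,m^{-1/2}\log\frac1\epsilon\})$ passes (Corollary~\ref{cor:passes}). The case $\epsilon=0$ is allowed.
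\item We prove matching lower bounds on the passes and the prototypes (Theorem~\ref{thm:lower}). They apply to all randomized algorithms that evaluate the kernel on a small working set, and need no complexity assumption.
\item We extend the upper bound to smooth objectives with restricted strong convexity (Proposition~\ref{prop:convex}).
\end{itemize}

\textbf{Related work}: SBQ is forward regression in feature space~\cite{Huszar2012,Khanna2019}. Bounds of order $\lambda r\log\frac1\epsilon$ for forward selection go back to~\cite{Natarajan1995,SSZ2010,DasKempe2011,Elenberg2018}, and~\cite{Khanna2021} extends the theorem of~\cite{Khanna2019} to weighted herding and to general target measures. Stochastic greedy selection is due to Mirzasoleiman et al.~\cite{Mirzasoleiman2015}. Its analysis under weak submodularity~\cite{Khanna2017} is the closest earlier result on the algorithm that we study. Hashemi et al.~\cite{Hashemi2019} study the sample sizes needed to identify an optimal support in exactly $r$ steps.

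Zhang~\cite{Zhang2011} and Somani et al.~\cite{Somani2018} obtained sparsity bounds free of $\epsilon$ for orthogonal matching pursuit, at the price of an additive error. The strongest earlier guarantees we know of for the problem itself are those of Axiotis and Sviridenko. Their first algorithm returns $O(r/m)$ points using $\tilde O(r/m)$ passes~\cite{AS2020}. Their second returns $O(\kappa r)$ points using $O(\kappa\log\frac1\epsilon)$ passes~\cite{AS2022}, where $\kappa\ge1/m$ is the restricted condition number. Lin, Mirrokni and Woodruff~\cite{LMW2026} rule out sparsity $O(\kappa^{1-\gamma}r)$ in polynomial time, assuming a small-set expansion hypothesis.

Square-root rates are classical for accelerated coordinate descent~\cite{Nesterov2012,LeeSidford2013}, which assumes strong convexity on the whole space and returns a dense vector. They are also known for convex programs with sparse minimizers~\cite{LinXiao2015,Garber2025}. For regularized PageRank, Zhou~\cite{Zhou2026} obtains such a rate with a growing active set. These results compete with the minimizer of a convex program, while our benchmark is the best subset of size $r$.

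\section{Background}

Sets are written as $\sfS,\sfA$, and $[t]=\{1,\dots,t\}$. Logarithms are natural, $\log\frac10=\infty$, and $x_+=\max\{x,0\}$. The smallest (largest) $k$-sparse eigenvalue of a matrix $\bK$ is the minimum (maximum) of $\bx^\top\bK\bx$ over unit vectors with at most $k$ nonzero entries.

\subsection{Fisher Kernels}

For a fitted model $p(\cdot\,|\,\hat\theta)$ with Fisher information $\mathcal I$, the Fisher kernel~\cite{Jaakkola1999} is the inner product of the features $\phi(\bx)=\mathcal I^{-1/2}\nabla_\theta\log p(\bx\,|\,\hat\theta)$. Let $\phi_1,\dots,\phi_t$ be the features of the training points, and let $\mu$ be the mean feature of the test points to be explained. Our results hold for arbitrary nonzero vectors $\phi_i$ and an arbitrary $\mu$ in a real Hilbert space of any dimension.

\subsection{Bayesian Quadrature}

Put $\bK_{ij}=\langle\phi_i,\phi_j\rangle$ and $z_i=\langle\mu,\phi_i\rangle$. The posterior variance of Bayesian quadrature~\cite{OHagan1991} with nodes $\sfS$ is~\cite{Huszar2012}
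\[
v(\sfS)=\min_{\bw}\Big\|\mu-\sum_{i\in\sfS}w_i\phi_i\Big\|^2=\|\rho_\sfS\|^2 ,
\]
where $\rho_\sfS$ is the residual of $\mu$ after orthogonal projection onto $\operatorname{span}\{\phi_i:i\in\sfS\}$. When $\bK_{\sfS\sfS}$ is invertible, $v(\emptyset)-v(\sfS)=\bz_\sfS^\top\bK_{\sfS\sfS}^{-1}\bz_\sfS$. SBQ repeatedly adds the point that decreases $v$ the most.

Rescaling a feature does not change $v$, so \emph{we assume $\|\phi_i\|=1$ throughout}. The smallest sparse eigenvalue of the normalized matrix is at least that of the original matrix divided by its largest diagonal entry. Hence the quantity $1/m$ below is at most the ratio $\lambda$ of the original matrix, when the smallest eigenvalues are taken at the same order.

\section{Prototype Selection from Random Candidates}

Algorithm~\ref{algo} is the stochastic greedy rule of~\cite{Mirzasoleiman2015,Khanna2017} applied to $v$. It ranks candidates by a score $c_i(\sfS)$, which can be any function satisfying
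\begin{equation}\label{eq:score}
|\langle\rho_\sfS,\phi_i\rangle|\ \le\ c_i(\sfS)\ \le\ \sqrt{v(\sfS)-v(\sfS\cup\{i\})}.
\end{equation}
The left side never exceeds the right side, because subtracting $\langle\rho_\sfS,\phi_i\rangle\phi_i$ from $\rho_\sfS$ lowers its squared norm by $\langle\rho_\sfS,\phi_i\rangle^2$. The right side is the SBQ score, and the left side is the matching pursuit score. With the SBQ score and $s=t$, this is the algorithm of~\cite{Khanna2019}.

\begin{algorithm}[h]
\caption{Stochastic SBQ}\label{algo}
\begin{algorithmic}[1]
\STATE \textbf{INPUT:} number of selections $k\le t$, sample size $s\in[t]$
\STATE $\sfS_0=\emptyset$
\FOR{$j=0,\dots,k-1$}
\STATE Draw a uniformly random subset $\sfR_j\subseteq[t]\setminus\sfS_j$ of size $\min\{s,t-j\}$
\STATE Let $I_j$ maximize $c_i(\sfS_j)$ over $i\in\sfR_j$, with ties going to the smallest index
\STATE $\sfS_{j+1}=\sfS_j\cup\{I_j\}$
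\ENDFOR
\STATE return $\sfS_k$
\end{algorithmic}
\end{algorithm}

The algorithm evaluates at most $ks$ scores. We call $t$ evaluations one \emph{pass}. With explicit features in $\bbR^d$, a matching pursuit score costs $O(d)$ operations and an SBQ score costs $O(kd)$. Maintaining the residual by Gram--Schmidt costs $O(k^2d)$ in total.

\section{Analysis}

Let $\sfS^\star$ minimize $v$ over sets of size at most $r$. As in~\cite{Khanna2019}, we want a set $\sfS$ with
\begin{equation}\label{eq:goal}
v(\sfS)-v(\sfS^\star)\le\epsilon\,\big(v(\emptyset)-v(\sfS^\star)\big).
\end{equation}
Our main result is proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Suppose that the smallest $(k+r)$-sparse eigenvalue of $\bK$ is at least $m>0$. Let $\sfS_k$ be the output of Algorithm~\ref{algo} with sample size $s$.
\begin{enumerate}
\item[(a)] The expected excess cost satisfies
\[
\bbE\big[(v(\sfS_k)-v(\sfS^\star))_+\big]\le 2\exp\Big(-\frac{s\sqrt m}{2t}\Big(k-\frac{4r}{m}\Big)\Big)\big(v(\emptyset)-v(\sfS^\star)\big).
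\]
\item[(b)] Let $0\le\epsilon<1$ and $0<\delta<1$. Then $\sfS_k$ satisfies~\eqref{eq:goal} with probability at least $1-\delta$ whenever
\begin{equation}\label{eq:k}
k\ \ge\ \frac rm\min\Big\{4,\ \log\frac1\epsilon\Big\}+\frac{2t}{s}\min\Big\{\frac1{\sqrt m}\log\frac{2}{\epsilon\delta},\ 2\log\frac{2^r}{\delta}\Big\}.
\end{equation}
If $s=t$, the second summand can be dropped and the conclusion is deterministic.
\end{enumerate}
\end{theorem}

\paragraph{Discussion:} Since $1/m\le\lambda$, the case $s=t$ implies the bound $\lambda r\log\frac1\epsilon$ of~\cite{Khanna2019}. Our main interest is the second summand of~\eqref{eq:k}, which is the price of sampling. The one-step estimate of~\cite{Khanna2017}, together with the submodularity ratio bound of~\cite{DasKempe2011}, contracts the expected gap by a factor $1-(1-e^{-sr/t})\frac mr$. However $s$ is chosen, this yields a rate of order at most $m$ per pass. Part~(a) yields the rate $\sqrt m/2$ per pass for every $s$, after an initial $4r/m$ selections. Part~(b) adds that $O(r)$ further passes always suffice to reach the value $v(\sfS^\star)$ itself. No upper sparse eigenvalue enters either bound.

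The theorem of~\cite{Khanna2019} is printed with a sparse eigenvalue of order $2r$. The discussion that follows it, and the later version in~\cite{Khanna2021}, impose the condition on the greedy set together with $r$ other points, which corresponds to order $k+r$. We follow this reading. Appendix~\ref{app:order} shows that order $2r$ alone gives no exponential rate.

\subsection{Scalability}

Balancing the two summands of~\eqref{eq:k} makes the number of prototypes and the number of passes small together. Write
\[
\Lambda:=\min\Big\{r,\ \frac1{\sqrt m}\log\frac1\epsilon\Big\}.
\]

\begin{corollary}\label{cor:passes}
Let $r\ge2$ and $0\le\epsilon\le\frac14$. Under the hypothesis of Theorem~\ref{thm:main}, $\sfS_k$ satisfies~\eqref{eq:goal} with probability at least $\frac34$ whenever
\begin{equation}\label{eq:tradeoff}
k\ge\frac{4r}m+\frac{6t}{s}\Lambda .
\end{equation}
The choice $k=\lceil5r/m\rceil\le t$ and $s=\min\{t,\lceil6tm\Lambda/r\rceil\}$ has the same guarantee and uses at most $37\Lambda$ passes.
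\end{corollary}
\begin{proof}
Take $\delta=\frac14$ in~\eqref{eq:k}. We have $\log\frac8\epsilon\le3\log\frac1\epsilon$ and $2\log2^{r+2}\le3r$, which gives~\eqref{eq:tradeoff}. The stated choice either satisfies~\eqref{eq:tradeoff} or has $s=t$, in which case $k\ge4r/m$ is enough. Finally $ks\le\frac{6r}m\cdot\frac{6tm\Lambda}r+k\le37t\Lambda$, because $k\le t$ and $\Lambda\ge1$.
\end{proof}

With the matching pursuit score the running time is therefore $O(td\Lambda+dr^2/m^2)$. Table~\ref{tab} compares this result with earlier guarantees.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}\hline
Result & Prototypes & Passes\\\hline
SBQ~\cite{Khanna2019,Khanna2021} & $O(\lambda r\log\frac1\epsilon)$ & $O(\lambda r\log\frac1\epsilon)$\\
Algorithm~\ref{algo}, analyzed as in~\cite{Khanna2017} & $O(\frac rm\log\frac1\epsilon)$ & $O(\frac1m\log\frac1\epsilon)$\\
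Adaptively regularized hard thresholding~\cite{AS2020} & $O(\frac rm)$ & $\tilde O(\frac rm)$\\
Regularized iterative hard thresholding~\cite{AS2022} & $O(\kappa r)$ & $O(\kappa\log\frac1\epsilon)$\\\hline
Algorithm~\ref{algo}, Corollary~\ref{cor:passes} & $\lceil\frac{5r}m\rceil$ & $O(\min\{r,\frac1{\sqrt m}\log\frac1\epsilon\})$\\
Lower bound, Theorem~\ref{thm:lower} & $(1-\epsilon)\frac rm$ & $\Omega(\min\{r,\frac1{\sqrt m}\log\frac1\epsilon\})$\\\hline
\end{tabular}
\caption{Cost of reaching~\eqref{eq:goal}. Both $\lambda$ and $\kappa$ are at least $1/m$. Each upper bound takes the smallest sparse eigenvalue at its own output size plus $r$. Randomized guarantees hold in expectation or with constant probability.}
\label{tab}
\end{table}

\subsection{Optimality}

For the lower bounds we must say how an algorithm accesses the data. An algorithm with \emph{memory $B$} keeps a working set of at most $B$ training indices, initially empty. In one \emph{load} it discards any indices it likes and adds one index. It then learns $z_i$ and $\bK_{ij}$ for all $i,j$ in the working set. It may use randomness and unlimited computation, and may remember every number it has seen. Its output is a subset of its final working set. This models access through the kernel, so it does not cover methods that store explicit sums of arbitrarily many features.

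With either the SBQ score or the matching pursuit score, Algorithm~\ref{algo} has memory $k+1$ and makes at most $ks$ loads. It holds only the selected points, the best candidate so far, and the current candidate.

\begin{theorem}\label{thm:lower}
Let $r\ge2$, $0<m\le\frac18$, $0\le\epsilon\le\frac14$, $B\ge1$ and $t\ge16r^2B$. Consider an algorithm with memory $B$ that makes at most $N$ loads and returns at most $k$ points. Suppose that it achieves~\eqref{eq:goal} with probability at least $\frac23$ on every instance with $t$ unit features for which all eigenvalues of $\bK$ lie in $[m,4]$. Then:
\begin{enumerate}
\item[(a)] $N\ge t\Lambda/256$.
\item[(b)] If $N\le t^2/(4r^2B)$, then $k\ge(1-\epsilon)r/m$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Part~(a) shows that the number of passes in Corollary~\ref{cor:passes} is optimal, even against algorithms that return far more points. Part~(b) shows that the number of prototypes is optimal unless the work is quadratic in $t$.

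The whole tradeoff~\eqref{eq:tradeoff} is tight as well. If $t\ge16r^2(k+1)^2$, both parts apply to Algorithm~\ref{algo} with $B=k+1$ and $N=ks$. They force $k\ge\max\{\frac{3r}{4m},\frac{t\Lambda}{256s}\}$ for every $s$.

\section{Relationship with Sparse Convex Optimization}

The results of~\cite{AS2020,AS2022} are stated for general convex objectives, and ours extends to that setting too. Let $F:\bbR^t\to\bbR$ be differentiable. Suppose that for some $\sigma,L>0$,
\begin{align}
F(\by)&\ge F(\bx)+\langle\nabla F(\bx),\by-\bx\rangle+\tfrac\sigma2\|\by-\bx\|^2&&\text{if }|\operatorname{supp}\bx\cup\operatorname{supp}\by|\le k+r,\label{eq:rsc}\\
F(\bx+a\be_i)&\le F(\bx)+a\nabla_iF(\bx)+\tfrac L2a^2&&\text{if }|\operatorname{supp}\bx|\le k,\ i\in[t],\ a\in\bbR.\label{eq:smooth}
\end{align}
For $|\sfS|\le k+r$, let $\bx_\sfS$ minimize $F$ among vectors supported on $\sfS$. It exists by~\eqref{eq:rsc}.

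\begin{proposition}\label{prop:convex}
Put $v(\sfS)=F(\bx_\sfS)$, and run Algorithm~\ref{algo} with the score $|\nabla_iF(\bx_\sfS)|$. Then the conclusions of Theorem~\ref{thm:main} and Corollary~\ref{cor:passes} hold with $m=\sigma/L$.
\end{proposition}
\begin{proof}
Rescale $F$ so that $L=2$ and $\sigma=2m$, and set $c_i(\sfS)=\frac12|\nabla_iF(\bx_\sfS)|$. This changes no selection. Besides the monotonicity of $v$, the proof of Theorem~\ref{thm:main} uses only the bounds $m\le1$ and $c_i(\sfS)^2\le v(\sfS)-v(\sfS\cup\{i\})$, and parts (i) and (ii) of Lemma~\ref{lem:potential}. The first bound follows by comparing~\eqref{eq:rsc} with~\eqref{eq:smooth}, and the second by minimizing~\eqref{eq:smooth} over $a$. Let $\bw=\bx_{\sfS^\star}$, and note that $\nabla F(\bx_\sfS)$ vanishes on $\sfS$. Part~(i) then follows from~\eqref{eq:rsc} at $(\bx,\by)=(\bw,\mathbf 0)$, and part~(ii) from~\eqref{eq:rsc} at $(\bx,\by)=(\bx_\sfS,\bw)$.
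\end{proof}

So sparsity $\lceil5rL/\sigma\rceil$ is reached with $O\big(t\sqrt{L/\sigma}\log\frac1\epsilon\big)$ partial derivatives for selection. In addition, the algorithm solves $k$ minimization problems in at most $k$ variables each. The method of~\cite{AS2022} avoids these small problems, but its guarantee uses $O(t\kappa\log\frac1\epsilon)$ partial derivatives.

\paragraph{Conclusion:} Greedy selection from random candidates converges at the accelerated rate. With a suitable sample size it is optimal up to constants in both the length of the explanation and the number of passes, within the model of Theorem~\ref{thm:lower}. We have not determined the best constant in the exponent of Theorem~\ref{thm:main}(a).

\begin{thebibliography}{99}
\small
\bibitem{AS2020} K. Axiotis and M. Sviridenko. Sparse convex optimization via adaptively regularized hard thresholding. ICML, 2020. arXiv:2006.14571.
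\bibitem{AS2022} K. Axiotis and M. Sviridenko. Iterative hard thresholding with adaptive regularization: sparser solutions without sacrificing runtime. ICML, 2022. arXiv:2204.08274.
\bibitem{Altschuler2016} J. Altschuler, A. Bhaskara, G. Fu, V. Mirrokni, A. Rostamizadeh and M. Zadimoghaddam. Greedy column subset selection: new bounds and distributed algorithms. ICML, 2016.
\bibitem{DasKempe2011} A. Das and D. Kempe. Submodular meets spectral: greedy algorithms for subset selection, sparse approximation and dictionary selection. ICML, 2011.
\bibitem{DT1996} R. DeVore and V. Temlyakov. Some remarks on greedy algorithms. Adv. Comput. Math., 1996.
\bibitem{Elenberg2018} E. Elenberg, R. Khanna, A. Dimakis and S. Negahban. Restricted strong convexity implies weak submodularity. Ann. Statist., 2018.
\bibitem{FKT2015} D. Foster, H. Karloff and J. Thaler. Variable selection is hard. COLT, 2015.
\bibitem{Garber2025} D. Garber. First-order sparse convex optimization: better rates with sparse updates. arXiv:2506.19075, 2025.
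\bibitem{Hashemi2019} A. Hashemi, H. Vikalo and G. de Veciana. Performance-complexity tradeoffs in greedy weak submodular maximization with random sampling. arXiv:1907.09064, 2019.
\bibitem{Huszar2012} F. Husz\'ar and D. Duvenaud. Optimally-weighted herding is Bayesian quadrature. UAI, 2012.
\bibitem{Jaakkola1999} T. Jaakkola and D. Haussler. Exploiting generative models in discriminative classifiers. NIPS 11, 1999.
\bibitem{Khanna2017} R. Khanna, E. Elenberg, A. Dimakis, S. Negahban and J. Ghosh. Scalable greedy feature selection via weak submodularity. AISTATS, 2017. arXiv:1703.02723.
\bibitem{Khanna2019} R. Khanna, B. Kim, J. Ghosh and O. Koyejo. Interpreting black box predictions using Fisher kernels. AISTATS, 2019. arXiv:1810.10118.
\bibitem{Khanna2021} R. Khanna, L. Hodgkinson and M. Mahoney. Geometric rates of convergence for kernel-based sampling algorithms. UAI, 2021. arXiv:1907.08410.
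\bibitem{LeeSidford2013} Y. T. Lee and A. Sidford. Efficient accelerated coordinate descent methods and faster algorithms for solving linear systems. FOCS, 2013.
\bibitem{LMW2026} H. Lin, V. Mirrokni and D. Woodruff. The condition-number barrier in sparse least squares. arXiv:2608.02588, 2026.
\bibitem{LinXiao2015} Q. Lin and L. Xiao. An adaptive accelerated proximal gradient method and its homotopy continuation for sparse optimization. Comput. Optim. Appl., 2015.
\bibitem{Mirzasoleiman2015} B. Mirzasoleiman, A. Badanidiyuru, A. Karbasi, J. Vondr\'ak and A. Krause. Lazier than lazy greedy. AAAI, 2015.
\bibitem{Natarajan1995} B. Natarajan. Sparse approximate solutions to linear systems. SIAM J. Comput., 1995.
\bibitem{Nesterov2004} Y. Nesterov. Introductory Lectures on Convex Optimization. Kluwer, 2004.
\bibitem{Nesterov2012} Y. Nesterov. Efficiency of coordinate descent methods on huge-scale optimization problems. SIAM J. Optim., 2012.
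\bibitem{OHagan1991} A. O'Hagan. Bayes--Hermite quadrature. J. Statist. Plann. Inference, 1991.
\bibitem{SSZ2010} S. Shalev-Shwartz, N. Srebro and T. Zhang. Trading accuracy for sparsity in optimization problems with sparsity constraints. SIAM J. Optim., 2010.
\bibitem{Somani2018} R. Somani, C. Gupta, P. Jain and P. Netrapalli. Support recovery for orthogonal matching pursuit: upper and lower bounds. NeurIPS, 2018.
\bibitem{WS2016} B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. NIPS, 2016.
\bibitem{Zhang2011} T. Zhang. Sparse recovery with orthogonal matching pursuit under RIP. IEEE Trans. Inform. Theory, 2011. arXiv:1005.2249.
\bibitem{Zhou2026} B. Zhou. Accelerated local algorithms for personalized and regularized PageRank. arXiv:2609.14918, 2026.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

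The plan is as follows. We define a potential that charges for the optimal points not yet selected (Lemma~\ref{lem:potential}). To each step we attach a number $X_j\in[0,1]$ that measures how much was lost because the sample missed good optimal points. A long run that has not converged must have a large total loss (Lemma~\ref{lem:count}). However, a point that is often missed is also often selected (Lemma~\ref{lem:sample}). Hence a large total loss drives the potential down (Lemma~\ref{lem:martingale}).

Put $p=s/t$ and $D(\sfS)=v(\sfS)-v(\sfS^\star)$. The function $D$ is nonincreasing under inclusion. We assume $D(\emptyset)>0$, since otherwise there is nothing to prove. We have $m\le1$ because $\bK$ has unit diagonal. Let $(w_i)_{i\in\sfS^\star}$ be the optimal weights on $\sfS^\star$, and define
\[
\Psi(\sfS)=\begin{cases}D(\sfS)+m\sum_{i\in\sfS^\star\setminus\sfS}w_i^2&\text{if }D(\sfS)>0,\\[2pt]0&\text{otherwise.}\end{cases}
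\]
Then $\Psi$ is nonnegative and nonincreasing under inclusion. It has the form of the usual potential for accelerated gradient descent~\cite{Nesterov2004}, with the weight of the unselected optimal points in place of the distance from an auxiliary iterate to the optimum. Part~(ii) below is a standard inequality in the analysis of greedy selection~\cite{SSZ2010,Zhang2011}. The square root enters in part~(iii).

\begin{lemma}\label{lem:potential}
Let $|\sfS|<k$ and $\sfA=\sfS^\star\setminus\sfS$. Then:
\begin{enumerate}
\item[(i)] $\Psi(\emptyset)\le2D(\emptyset)$.
\item[(ii)] $\Psi(\sfS)\le2\sum_{i\in\sfA}|w_i|\,c_i(\sfS)$.
\item[(iii)] $\Psi(\sfS)-\Psi(\sfS\cup\{i\})\ge\min\{\Psi(\sfS),\ 2\sqrt m\,|w_i|\,c_i(\sfS)\}$ for every $i\in\sfA$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $f=\sum_{i\in\sfS^\star}w_i\phi_i$. It is an orthogonal projection of $\mu$, so $D(\emptyset)=\|f\|^2\ge m\sum_iw_i^2$. This gives~(i).

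Let $g=\mu-\rho_\sfS$, which lies in the span of the features in $\sfS$. Expanding $v(\sfS^\star)=\|\rho_\sfS-(f-g)\|^2$ gives
\[
D(\sfS)+\|f-g\|^2=2\langle\rho_\sfS,f-g\rangle=2\sum_{i\in\sfA}w_i\langle\rho_\sfS,\phi_i\rangle .
\]
The vector $f-g$ is a combination of at most $k+r$ features, with coefficient $w_i$ for each $i\in\sfA$. Hence $\|f-g\|^2\ge m\sum_{i\in\sfA}w_i^2$, and (ii) follows from~\eqref{eq:score}.

For (iii), if $D(\sfS\cup\{i\})\le0$ then the left side equals $\Psi(\sfS)$. Otherwise it equals
\[
v(\sfS)-v(\sfS\cup\{i\})+mw_i^2\ \ge\ c_i(\sfS)^2+mw_i^2\ \ge\ 2\sqrt m\,|w_i|\,c_i(\sfS).\qedhere
\]
\end{proof}

At step $j$, order $[t]\setminus\sfS_j$ by decreasing score, breaking ties by increasing index. Then $I_j$ is the first sampled point in this order. Let $\sfH_j$ be the set of points of $\sfS^\star\setminus\sfS_j$ that strictly precede $I_j$. These are the optimal points that the step missed. Define
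\[
X_j=\min\Big\{1,\ \frac2{\Psi(\sfS_j)}\sum_{i\in\sfH_j}|w_i|\,c_i(\sfS_j)\Big\}\quad\text{if }D(\sfS_j)>0,
\]
and $X_j=0$ otherwise. If $s=t$, then every $\sfH_j$ is empty and every $X_j$ is zero.

\begin{lemma}\label{lem:count}
Let $0\le\epsilon<1$ and $k_0=\frac rm\min\{4,\log\frac1\epsilon\}$. Every run with $D(\sfS_k)>\epsilon D(\emptyset)$ satisfies
\[
\sum_{j<k}X_j>\frac{k-k_0}2 .
\]
\end{lemma}
\begin{proof}
Write $D_j=D(\sfS_j)$, so that $D_0\ge\dots\ge D_k>0$. For $u\ge0$ let
\[
h(u)=\sum_{i\in\sfS^\star}\big(2u|w_i|-mw_i^2\big)_+ .
\]
Some $w_i$ is nonzero because $D_0>0$. Thus $h$ is continuous, piecewise linear and unbounded, vanishes at $0$, and is strictly increasing where it is positive. For $x>0$ let $\tau(x)>0$ be the unique solution of $h(\tau(x))=x$. The function $\tau$ is increasing.

Fix $j<k$. Put $\sfA=\sfS^\star\setminus\sfS_j$, $\ell=\sum_{i\in\sfA}|w_i|$ and $c=c_{I_j}(\sfS_j)$. Lemma~\ref{lem:potential}(ii) shows that $\ell>0$. Keeping only the terms of $h$ indexed by $\sfA$ gives $D_j\ge2\tau(D_j)\ell-m\sum_{i\in\sfA}w_i^2$, that is,
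\begin{equation}\label{eq:tau}
\Psi(\sfS_j)\ge2\ell\,\tau(D_j).
\end{equation}
Every point of $\sfA\setminus\sfH_j$ has score at most $c$. If $X_j<1$, Lemma~\ref{lem:potential}(ii) therefore gives $\Psi(\sfS_j)\le X_j\Psi(\sfS_j)+2\ell c$. With~\eqref{eq:tau} we get $c\ge(1-X_j)\tau(D_j)$, and this is also true when $X_j=1$. Since $D_j-D_{j+1}\ge c^2$,
\[
1-2X_j\le(1-X_j)^2\le\frac{D_j-D_{j+1}}{\tau(D_j)^2}\le\int_{D_{j+1}}^{D_j}\frac{dx}{\tau(x)^2}.
\]
Summing over $j$ gives $k-2\sum_jX_j\le\int_{D_k}^{D_0}\tau(x)^{-2}dx$. It remains to show that this integral is less than $k_0$.

First, the substitution $x=h(u)$ gives
\[
\int_{D_k}^{D_0}\frac{dx}{\tau(x)^2}<\int_0^\infty\frac{dx}{\tau(x)^2}=\sum_{i:\,w_i\ne0}\int_{m|w_i|/2}^\infty\frac{2|w_i|}{u^2}\,du\le\frac{4r}m .
\]
Second, each term of $h(u)$ is at most $u^2/m$, so $\tau(x)^{-2}\le r/(mx)$. The integral is therefore at most $\frac rm\log\frac{D_0}{D_k}<\frac rm\log\frac1\epsilon$.
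\end{proof}

Let $\bbP_j$ and $\bbE_j$ denote probability and expectation given the samples drawn before step $j$.

\begin{lemma}\label{lem:sample}
For every $i\in\sfS^\star\setminus\sfS_j$, we have $p\,\bbP_j(i\in\sfH_j)\le(1-p)\,\bbP_j(I_j=i)$.
\end{lemma}
\begin{proof}
Let $G$ be the event that no point preceding $i$ is sampled. It is the disjoint union of $\{I_j=i\}$ and $\{i\in\sfH_j\}$, and we may assume that it has positive probability. Given $G$, the sample is a uniform subset of size $\min\{s,t-j\}$ of a set that contains $i$ and has at most $t-j$ points. So it contains $i$ with probability at least $p$. Thus $\bbP_j(I_j=i)\ge p\,\bbP_j(G)$, which rearranges to the claim.
\end{proof}

\begin{lemma}\label{lem:martingale}
Let $U$ be a nonnegative set function that is nonincreasing under inclusion and is positive exactly when $D$ is positive. When $U(\sfS)>0$, put $y_i(\sfS)=1-U(\sfS\cup\{i\})/U(\sfS)$. Suppose that $0<\alpha\le1$ and that
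\begin{equation}\label{eq:alpha}
\alpha X_j\le\sum_{i\in\sfH_j}y_i(\sfS_j)\qquad\text{whenever }j<k\text{ and }D(\sfS_j)>0 .
\end{equation}
Then $\bbE\big[U(\sfS_k)\exp\big(p\alpha\sum_{j<k}X_j\big)\big]\le U(\emptyset)$.
\end{lemma}
\begin{proof}
If $p=1$, all $X_j$ vanish and the claim is clear. Otherwise put $a=p\alpha\le p<1$. It suffices to show that $\bbE_j[U(\sfS_{j+1})e^{aX_j}]\le U(\sfS_j)$ for each $j$. Both sides vanish if $U(\sfS_j)=0$. So suppose $U(\sfS_j)>0$, and let $Y=y_{I_j}(\sfS_j)\in[0,1]$. By~\eqref{eq:alpha} and Lemma~\ref{lem:sample},
\[
a\,\bbE_jX_j\le p\sum_{i\in\sfS^\star\setminus\sfS_j}y_i(\sfS_j)\,\bbP_j(i\in\sfH_j)\le(1-p)\,\bbE_jY\le(1-a)\,\bbE_jY .
\]
For $x\in[0,1]$ we have $1\le e^{ax}\le\frac1{1-ax}\le1+\frac{ax}{1-a}$. Hence
\[
\frac{\bbE_j[U(\sfS_{j+1})e^{aX_j}]}{U(\sfS_j)}=\bbE_j\big[(1-Y)e^{aX_j}\big]\le\bbE_j\big[e^{aX_j}-Y\big]\le1+\frac{a\,\bbE_jX_j}{1-a}-\bbE_jY\le1 .\qedhere
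\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $E$ be the event $D(\sfS_k)>\epsilon D(\emptyset)$. For any $U$ and $\alpha$ as in Lemma~\ref{lem:martingale}, that lemma and Lemma~\ref{lem:count} give
\begin{equation}\label{eq:master}
\bbE\big[U(\sfS_k)\mathbf 1_E\big]\le U(\emptyset)\,e^{-p\alpha(k-k_0)/2}.
\end{equation}
We apply this to two potentials.

First take $U=\Psi$ and $\alpha=\sqrt m$. For $i\in\sfH_j$ put $b_i=2|w_i|c_i(\sfS_j)/\Psi(\sfS_j)$. Lemma~\ref{lem:potential}(iii) and $m\le1$ give $y_i(\sfS_j)\ge\sqrt m\min\{1,b_i\}$. Since $\sum_i\min\{1,b_i\}\ge\min\{1,\sum_ib_i\}=X_j$, condition~\eqref{eq:alpha} holds. By~\eqref{eq:master} and Lemma~\ref{lem:potential}(i),
\[
\bbE\big[D(\sfS_k)\mathbf 1_E\big]\le2D(\emptyset)\,e^{-p\sqrt m(k-k_0)/2}.
\]
For $\epsilon=0$ this is part~(a). For $\epsilon>0$ it gives
\begin{equation}\label{eq:tail1}
\bbP(E)\le\frac2\epsilon\,e^{-p\sqrt m(k-k_0)/2}.
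\end{equation}

Next take $\alpha=\frac12$, and let $U(\sfS)=2^{|\sfS^\star\setminus\sfS|}$ if $D(\sfS)>0$ and $U(\sfS)=0$ otherwise. Every $i\in\sfH_j$ has $y_i(\sfS_j)\ge\frac12$, and $X_j\le|\sfH_j|$, so~\eqref{eq:alpha} holds. Since $U(\sfS_k)\ge1$ on $E$, inequality~\eqref{eq:master} gives
\begin{equation}\label{eq:tail2}
\bbP(E)\le2^r\,e^{-p(k-k_0)/4}.
\end{equation}
Under~\eqref{eq:k}, one of the bounds~\eqref{eq:tail1} and~\eqref{eq:tail2} is at most $\delta$. Finally, if $s=t$ then all $X_j$ vanish, so Lemma~\ref{lem:count} rules out $E$ as soon as $k\ge k_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

For part~(a) we hide a chain of $r$ features at random positions, so that its links have to be found one after another. The chain is a form of Nesterov's tridiagonal example~\cite{Nesterov2004}, and randomizing such a chain is a standard device in oracle lower bounds~\cite{WS2016}. For part~(b) we hide $r$ features that are valuable only together, in the spirit of~\cite{FKT2015}.

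In both parts we extend the algorithm arbitrarily, within its limits, to all sequences of answers. Note that in any run at most $NB$ unordered pairs of distinct indices are ever held together, since a load creates at most $B$ new pairs.

Let $q=1-\sqrt{2m}\in[\frac12,1)$. In $\bbR^t$ define
\[
\psi_1=\be_1,\qquad\psi_l=\frac{\be_l+q\be_{l-1}}{\sqrt{1+q^2}}\ \ (2\le l\le r),\qquad\psi_l=\be_l\ \ (l>r),\qquad\mu=\sum_{l=1}^r(-q)^{l-1}\be_l .
\]
We call $\psi_1,\dots,\psi_r$ the \emph{links} and the other features \emph{dummies}. Only $\psi_1$ has a nonzero inner product with $\mu$. Two distinct features are orthogonal unless they are consecutive links. Put $J=\lfloor\Lambda/8\rfloor+1\le r$.

\begin{lemma}\label{lem:chain}
All eigenvalues of the Gram matrix of $\psi_1,\dots,\psi_t$ lie in $[m,4]$. Every set of these features that satisfies~\eqref{eq:goal} contains $\psi_1,\dots,\psi_J$.
\end{lemma}
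\begin{proof}
The $r\times r$ matrix whose columns are the links is $(\bI+q\mathbf T)\mathbf C$. Here $\mathbf T$ is a shift of norm $1$, and $\mathbf C$ is diagonal with entries in $[2^{-1/2},1]$. Its singular values thus lie between $(1-q)/\sqrt2=\sqrt m$ and $2$. The dummies contribute the eigenvalue $1$.

The span of the links contains $\mu$, so $v(\sfS^\star)=0$. Suppose that $\sfS$ omits $\psi_{j+1}$, where $0\le j\le\Lambda/8$. Let $V=\operatorname{span}\{\be_1,\dots,\be_j\}$. Each feature in $\sfS$ either lies in $V$, or is orthogonal to both $V$ and $\mu$. So the projection of $\mu$ onto their span lies in $V$. Using $j\le r/2$,
\[
\frac{v(\sfS)}{v(\emptyset)}\ge\frac{q^{2j}-q^{2r}}{1-q^{2r}}\ge q^{2j}\,\frac{1-q^r}{1-q^{2r}}>\frac{q^{2j}}2 .
\]
Since $1-x\ge4^{-x}$ on $[0,\frac12]$ and $\sqrt2\log2<1$, we have $q^2\ge e^{-4\sqrt m}$. Thus $q^{2j}\ge e^{-\sqrt m\Lambda/2}\ge\sqrt\epsilon\ge2\epsilon$, and~\eqref{eq:goal} fails.
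\end{proof}

\begin{proof}[Proof of part (a)]
Suppose for a contradiction that $N\le Jt/32$. Let $\pi_1,\dots,\pi_r$ be independent and uniform in $[t]$. They are distinct with probability at least $1-r^2/(2t)\ge\frac{31}{32}$. In that case, place $\psi_l$ at index $\pi_l$ for $l\le r$ and place dummies elsewhere. By averaging, we can fix the random choices of the algorithm so that
\begin{equation}\label{eq:success}
\bbP(\text{the }\pi_l\text{ are distinct and the algorithm succeeds})\ge\tfrac23\cdot\tfrac{31}{32}>\tfrac12 .
\end{equation}

\emph{A simulated run.} Keep a counter $a$, initially $0$. After each load, increase $a$ for as long as $a<r$ and $\pi_{a+1}$ is in the working set. Then answer as though $\pi_1,\dots,\pi_a$ carried the first $a$ links and every other index carried a dummy. If $\pi_1,\dots,\pi_a$ are not distinct, answer according to $\bK=\bI$ and $\bz=\mathbf 0$. Let $T_l$ be the load at which the counter reaches $l$, with $T_0=0$, and with $T_l=\infty$ if this never happens.

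For $l\in[r]$, let the \emph{$l$-capped run} be the same simulation with the counter forbidden to exceed $l-1$. The $l$-capped run and the time $T_{l-1}$ are functions of $\pi_1,\dots,\pi_{l-1}$ alone. The simulated run and the $l$-capped run have the same working sets up to and including load $T_l$.

\emph{The counter is slow.} Call $l$ \emph{fast} if $T_{l-1}<\infty$ and $T_l\le T_{l-1}+t/16$. If $l$ is fast, then $\pi_l$ belongs to a working set of the $l$-capped run between the times $T_{l-1}$ and $T_{l-1}+t/16$. The union of these sets is independent of $\pi_l$ and has at most $B+t/16\le t/8$ elements. So $l$ is fast with probability at most $\frac18$. If the counter reaches $J$ within $N\le Jt/32$ loads, then at least $J/2$ of the values $1,\dots,J$ are fast. By Markov's inequality, $\bbP(T_J<\infty)\le\frac14$.

\emph{The simulation is usually faithful.} Suppose that the $\pi_l$ are distinct. Once the counter has been updated, either $a=r$ or $\pi_{a+1}$ is outside the working set. So the simulated answers are the true ones unless the working set contains both $\pi_l$ and $\pi_{l+1}$ for some $l$ with $a<l<r$. In that case the counter has not reached $l$, so this pair is also held together in the $l$-capped run. That run is independent of $(\pi_l,\pi_{l+1})$ and holds at most $2NB$ ordered pairs of distinct indices together. Summing over $l$, the probability that the $\pi_l$ are distinct and the true run differs from the simulated run is at most
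\[
\frac{2rNB}{t^2}\le\frac{r^2B}{16t}\le\frac1{256}.
\]

If the two runs agree and the algorithm succeeds, then by Lemma~\ref{lem:chain} the final working set contains $\pi_1,\dots,\pi_J$, so $T_J<\infty$. The probability in~\eqref{eq:success} is therefore at most $\frac14+\frac1{256}$, a contradiction. Hence $N>Jt/32\ge t\Lambda/256$.
\end{proof}

\begin{proof}[Proof of part (b)]
Let $\sfP$ be a uniformly random subset of $[t]$ of size $r$. Let $\bK$ be the identity matrix, except that $\bK_{ij}=-\frac{1-m}{r-1}$ for distinct $i,j\in\sfP$. Its eigenvalues are $m$, $1$ and $1+\frac{1-m}{r-1}\le2$. Choose features with this Gram matrix, and put
\[
\mu=\frac1m\sum_{i\in\sfP}\phi_i+\sum_{i\notin\sfP}\phi_i .
\]
Then $z_i=1$ for every $i$. Therefore $v(\emptyset)-v(\sfS^\star)\ge v(\emptyset)-v(\sfP)=r/m$, while $v(\emptyset)-v(\sfS)=|\sfS|$ whenever $|\sfS\cap\sfP|\le1$.

Run the algorithm with the answers $\bK=\bI$ and $\bz=\mathbf 1$. This run is independent of $\sfP$. Each pair of distinct indices that it holds together lies in $\sfP$ with probability at most $r^2/t^2$. So with probability at least $1-NBr^2/t^2\ge\frac34$, no such pair lies in $\sfP$. In that case the true run with the same random choices is identical, and its output $\sfS$ has $|\sfS\cap\sfP|\le1$. Since $\frac34+\frac23>1$, this event and success occur together with positive probability. Then~\eqref{eq:goal} gives $k\ge|\sfS|=v(\emptyset)-v(\sfS)\ge(1-\epsilon)r/m$.
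\end{proof}

\subsection{The order of the sparse eigenvalue}\label{app:order}

The following example is of a known type~\cite{DT1996,Altschuler2016}. Let $r=2$ and $\mu=\be_0$, where $\be_{-1},\be_0,\be_1,\dots$ are orthonormal. Take the two features $(\be_0\pm2\be_{-1})/\sqrt5$, which give $v(\sfS^\star)=0$, and the features $(\be_0+\be_i)/\sqrt2$ for $i\in[t-2]$. These $t$ features are linearly independent, and their $4\times4$ Gram matrices come from a finite list that does not depend on $t$. So the $2r$-sparse eigenvalues are bounded above and away from zero, uniformly in $t$.

After $j$ features of the second kind have been selected, the cost is $v=1/(j+1)$. Another such feature decreases the cost by $v^2/(v+1)$, while a feature of the first kind decreases it by only $v^2/(v+4)$. Thus SBQ has $v(\sfS_k)=1/(k+1)$ for all $k\le t-2$, and no exponential rate can hold in terms of the $2r$-sparse eigenvalues alone.

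\end{document}
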